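# FisherProbe: Accurate One-Shot Federated Kernel Regression on the Sphere Exposes Client Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot federated learning (FL) builds a global model from one message per client, and is often promoted as safer for client data. We show that in a standard model of regression with wide networks, the single round is what forces the data to be exposed. In this model, inputs are uniform on the sphere in $\mathbb R^p$ with $p$ large, and labels are noisy values of a Gaussian process. The process has a dot-product kernel with a nonzero term of degree $k\ge2$, such as the ReLU neural tangent kernel. The honest clients and the remaining clients each hold $\Theta(p^k)$ examples, and the attacker can rerun the protocol in the role of the remaining clients.

For every one-shot protocol whose test risk is within $\varepsilon$ of the centralized optimum, our attack `FisherProbe` recovers the honest inputs, up to sign, with mean squared error $O(\varepsilon)$. It treats the protocol as a black box and uses polynomially many fresh samples and quasi-polynomial time. The rate is optimal. With unbounded time, the remaining clients' own data suffice for error $O(1/\log(1+1/\varepsilon))$. In the limit of large label noise, we find the exact trade-off between accuracy and reconstruction by an attacker who knows the target function. In contrast, two clients using $O(\log(2/\varepsilon))$ rounds reach the same risk while every attack has vanishing average correlation with the inputs.

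## 1 Introduction

Federated learning (FL) lets clients train a shared predictor without handing their examples to a server. We study regression, where examples $(x,y)$ are noisy evaluations of an unknown function $f$. The goal is a predictor $\hat f$ with small test risk
$$\mathrm{Risk}(\hat f)=\mathbb E\,(\hat f(x)-f(x))^2 .$$

In *one-shot FL*, each client speaks once. Existing methods distill the local models (Zhang et al., 2022), align their neurons (Singh and Jaggi, 2020), or weight them by curvature (Matena and Raffel, 2022). `FedFisher` (Jhunjhunwala et al., 2024) belongs to the last group. It provably drives the training loss of wide two-layer networks to zero when clients send their full Fisher matrices.

Its authors ask whether a one-shot method can be efficient, private and accurate at once. They count vulnerability to privacy attacks among the drawbacks of multiple rounds, and they leave stronger attacks on compressed Fisher matrices to future work.

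An attack on one message format cannot settle this matter, because the designer can respond by compressing, perturbing or encrypting the message. We therefore ask: *Does test accuracy alone force a one-shot protocol to reveal the training inputs? If so, is the learning task responsible, or the single round?*

**Our Contributions.** We answer both questions for Gaussian process regression with a dot-product kernel on the sphere in $\mathbb R^p$, with $\Theta(p^k)$ examples, $k\ge 2$ and $p$ large (Assumptions 1 and 2). The attacker plays clients who hold a constant fraction of the data.

- We propose `FisherProbe`, which extracts the honest clients' Fisher matrix from the outputs of a protocol and then decomposes it into individual inputs (Section 2).
- Against any one-shot protocol with excess risk $\varepsilon$, it recovers the inputs up to sign with mean squared error $O(\varepsilon)$. It needs polynomially many fresh samples and quasi-polynomial time. An unbounded attacker needs no fresh samples, at the price of a logarithmic rate (Section 3).
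- We give a matching one-shot protocol. For large label noise and an attacker who knows $f$, the match is exact. Closing a fraction $g$ of the gap between sending the local model and pooling the data costs as much as publishing a fraction $g$ of the inputs (Sections 3 and 4).
- We show that two clients can reach excess risk $\varepsilon$ in $O(\log(2/\varepsilon))$ rounds, while every reconstruction attack has vanishing average correlation with the inputs (Section 4).

## 2 Proposed Attack: FisherProbe

We first fix the learning problem and the class of protocols.

**Assumption 1 (Data).** Let $\kappa(t)=\sum_{r\ge0}a_rt^r$ with $a_r\ge0$, $\kappa(1)<\infty$, and $a_k>0$ for a fixed integer $k\ge2$. The target $f$ is a centered Gaussian process on $\mathbb S^{p-1}$ with covariance $\kappa(\langle x,u\rangle)$. Given $f$, examples are i.i.d., with $x$ uniform on $\mathbb S^{p-1}$ and $y=f(x)+\sigma\xi$. Here $\sigma>0$ and $\xi\sim\mathcal N(0,1)$ is independent noise.

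**Assumption 2 (Sample sizes).** The honest clients together hold a dataset $\mathcal D$ with inputs $X=(x_1,\dots,x_n)$. The remaining clients hold $\mathcal D'$, with $n'$ inputs $X'$. For a fixed $\gamma>0$, both $n$ and $n'$ lie in $[\gamma p^k,p^k/\gamma]$.

Constants $c,C>0$ depend only on $(\kappa,k,\sigma,\gamma)$. All $o(1)$ terms refer to $p\to\infty$ and are uniform over protocols.

**Definition 1 (One-shot protocol).** A one-shot protocol consists of a randomized function $V$ of $\mathcal D$ alone and an aggregation rule $\hat f=\mathcal A(V,\mathcal D')$. All keys and coins used by $\mathcal A$ are included in $V$. Its *excess risk* is $\mathrm{Risk}(\hat f)-\mathrm{Risk}(f^*)$, where $f^*=\mathbb E[f\mid\mathcal D,\mathcal D']$. Risks are averaged over $f$, the data and the coins.

**Definition 2 (Reconstruction error).** An attack outputs a probability measure $\nu$ on the sphere. Its error is
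$$\mathrm{Err}(\nu)=\min\ \mathbb E\,[1-\langle u,x_J\rangle^2],$$
where the minimum is over couplings of $u\sim\nu$ with $J$ uniform on $\{1,\dots,n\}$.

Up to a factor of two, this is the squared Wasserstein distance to the training inputs, with $x$ and $-x$ identified. A small error means that draws from $\nu$ are near-copies of training inputs and cover the dataset evenly. A blind guess has error $1-o(1)$. Signs cannot be recovered in general, since an even kernel does not see them.

**Note on Assumptions and Definitions.** The kernel in the analysis of `FedFisher` is $t/4+t\arcsin(t)/(2\pi)$, which satisfies Assumption 1 for every even $k$. The benchmark $f^*$ is centralized kernel ridge regression. A protocol that comes within $\varepsilon$ of its risk for every target has excess risk at most $\varepsilon$.

Definition 1 places no limit on the number of clients, the message length or the models used. It covers two kinds of attacker.

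- If the protocol has no secret keys, the server alone can attack. It takes $V$ to be the messages of one group of clients and plays the others using auxiliary data.
- If the protocol uses secure aggregation or encryption, the attacker is a coalition of the server and the remaining clients. Then $V$ is the coalition's keys together with whatever it receives from the honest clients.

Some collusion is needed in the second case. A key shared by all clients and hidden from the server can conceal everything except the output (Feige et al., 1994).

**Reducing to the Critical Degree.** Let $\mathcal H_r$ be the space of traceless symmetric $r$-tensors on $\mathbb R^p$, with dimension $D_r$. Let $\phi_r(x)$ be the projection of $x^{\otimes r}$ onto $\mathcal H_r$, scaled to unit length. Write $\phi=\phi_k$ and $D=D_k=\Theta(p^k)$.

Spherical harmonics split the target into independent parts of degree below, equal to and above $k$:
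$$f=f_<+\langle\theta,\phi\rangle+f_>,\qquad \theta\sim\mathcal N(0,\mu I).$$
Put $\tau=\mathbb E f_>(x)^2$ and $\beta=(\sigma^2+\tau)/\mu$. Let $\Phi$ have rows $\phi(x_j)^\top$, and let $\tilde y_j=y_j-f_<(x_j)$ be the centered labels. Define
$$F=\Phi^\top\Phi,\qquad b=\Phi^\top\tilde y,\qquad A=\beta I+F,\qquad w=(A+F')^{-1}(b+b'),$$
where primes refer to $\mathcal D'$. Up to scale, $F$ is the honest clients' Fisher matrix for $\theta$.

The part $f_<$ can be estimated from either dataset. We write $\hat b,\hat b'$ when the labels are centered with such an estimate. There is also a constant $L=L(k,\gamma)$ such that $\|F\|,\|F'\|\le L$ with probability at least $1-2/D$. Both facts are established in Appendix B.1.

**Extracting the Fisher.** Let $\langle\hat\theta,\phi\rangle$ be the degree-$k$ part of the protocol's output. Small excess risk forces $\hat\theta\approx w$, and hence
$$F\hat\theta-b\ \approx\ v:=\hat b'-(\beta I+F')\hat\theta .\tag{1}$$
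The attacker can compute both $\hat\theta$ and $v$, estimating $f_<$ from $\mathcal D'$. Each rerun with a new $\mathcal D'$ thus gives a noisy linear measurement of $F$.

**Inverting the Fisher.** A *state* on $\mathcal H_\ell$ is a positive semidefinite operator $\rho$ of trace one. Its marginal $\rho_r$ is its partial trace onto $r$ tensor factors, and is a state on $\mathcal H_r$. We search for a high-order state whose marginal explains the extracted Fisher, and then sample from it. Set
$$\ell=\lceil\log^2p\rceil,\qquad m=2k+1,\qquad \zeta=p^{-1/4},\qquad T_\rho=n(\rho_k-I/D).$$

> **Algorithm 1: `FisherProbe`**
>
> 1. **Probe.** Run $\mathcal A(V,\cdot)$ on $2pD$ fresh datasets of size $n'$, obtaining $(\hat\theta_t,v_t,F'_t)$. Group the runs into disjoint pairs $(t,t')$, and keep the pairs with $\|F'_t\|,\|F'_{t'}\|\le L$. Choose a symmetric $G$ with $\|G\|\le L$ that minimizes the sum over kept pairs of $\|G(\hat\theta_t-\hat\theta_{t'})-(v_t-v_{t'})\|^2$.
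> 2. **Lift.** Maximize $\langle G-\frac nD I,\,T_\rho\rangle$ over states $\rho$ on $\mathcal H_\ell$, subject to $\|T_\rho\|_F^2\le(1+\zeta)n$ and $\|\rho_m\|\le(1+\zeta)/n$. If this is infeasible, output any measure.
> 3. **Round.** Draw $s$ uniformly from $\{1,\dots,\ell-m\}$. Draw a string $i\in[p]^{s-1}$ with probability $e_i^\top\rho_{s-1}e_i$, where $e_i$ is the standard basis tensor. Let $\omega$ be the $p\times p$ matrix $(e_i\otimes I)^\top\rho_s(e_i\otimes I)$, scaled to trace one. Let $u$ be a top unit eigenvector of $\omega$, and output the law $\nu$ of $u$.

Steps 1 and 2 are convex programs, and inverse-polynomial accuracy suffices. Apart from polynomially many runs of $\mathcal A$ and evaluations of its outputs, the attack takes time $\exp(O(\log^3p))$.

**Proposition 1 (Accuracy reveals the Fisher).** *Under Assumptions 1 and 2, fix $\varepsilon\in(0,1]$ and let $p$ be large. For every one-shot protocol with excess risk at most $\varepsilon$, Step 1 gives*
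$$\mathbb E\big[\|G-F\|_F^2\,\mathbb 1\{\|F\|\le L\}\big]\le C\varepsilon n.$$

**Proposition 2 (The Fisher reveals the inputs).** *Under Assumptions 1 and 2, the following holds with probability $1-o(1)$ over $X$. For every symmetric $G$ simultaneously, Steps 2 and 3 give*
$$\mathrm{Err}(\nu)\le C\|G-F\|_F^2/n+o(1).$$

All proofs are in Appendix B.

## 3 Theoretical Analysis for Arbitrary One-Shot Protocols

**Novelty of Analysis.** The only property of the protocol that we use is its average test risk. The attacker therefore cannot submit crafted data, on which the protocol promises nothing. We show that ordinary label noise already probes $F$ in every direction.

The resulting error in $F$ is chosen by the protocol. It has constant relative Frobenius norm, so its spectral norm can be comparable to that of $F$. Moreover, $n$ may exceed $D$, so the range of $F$ need not carry any information. We handle both difficulties with an operator inequality on $\mathcal H_\ell$ (Lemma 2). It shows that a state which correlates with $F$ nearly as well as the data do must concentrate on individual inputs.

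**Theorem 1 (Black-box reconstruction).** *Under Assumptions 1 and 2, fix $\varepsilon\in(0,1]$ and let $p$ be sufficiently large. For every one-shot protocol with excess risk at most $\varepsilon$, `FisherProbe` achieves*
$$\mathbb E\,\mathrm{Err}(\nu)\le C\varepsilon .$$

The fresh samples in Theorem 1 are independent of $X$, so they reveal nothing without $V$. They do, however, outnumber the data of the federation. The next result removes them.

**Theorem 2 (Reconstruction without fresh samples).** *Under the conditions of Theorem 1, there is a computationally unbounded attack that knows the protocol, sees only $(V,\mathcal D')$, and achieves*
$$\mathbb E\,\mathrm{Err}(\nu)\le\frac{C}{\log(1+1/\varepsilon)} .$$

These two bounds are informative near the centralized risk. For large noise, we can describe the entire trade-off. Define
$$\varepsilon_0=\frac{\sigma^2nn'}{\beta^4D^2}.$$
By Theorems 3 and 4, this is the excess risk, to leading order in large $\sigma$, when the honest side sends only its local model.

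**Theorem 3 (Every gain is paid for).** *Under Assumptions 1 and 2, fix $g\in[0,1]$ and $\delta>0$. Let $\sigma\ge\sigma_0(\kappa,k,\gamma,\delta)$, and then let $p$ be sufficiently large. For every one-shot protocol with excess risk at most $(1-g)\varepsilon_0$, there is an unbounded attack that sees $(V,f)$ and achieves*
$$\mathbb E\,\mathrm{Err}(\nu)\le1-g+\delta .$$

**Takeaways.** In this model, no defense can keep the risk near the centralized optimum and also hide the inputs from the attackers above. This applies to compressed Fisher matrices, added noise, synthetic data and secure aggregation alike. Theorem 1 never inspects $V$, so it also applies to encrypted messages whenever the coalition can obtain the final predictor without contacting the honest clients again.

**Effect of Nonlinearity.** The proofs need $k\ge2$. In linear regression, the sufficient statistics do not change when the $n$ examples are mixed by an $n\times n$ orthogonal matrix. For $k\ge2$, the Fisher contains moments of order four or more, and these single out the inputs.

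## 4 Matching Protocols

In this section there are two clients, holding $\mathcal D$ and $\mathcal D'$.

**Partial Disclosure in One Round.** Fix $g\in[0,1]$. The honest client sends its first $\lfloor gn\rfloor$ inputs. It also sends its local model $w_{\rm loc}=A^{-1}\hat b$, with $O(\log p)$ bits per coordinate. The server replaces the Fisher of the withheld inputs by its mean,
$$G=\sum_{j\le gn}\phi(x_j)\phi(x_j)^\top+\frac{n-\lfloor gn\rfloor}{D}I .$$
It then merges as `FedFisher` would with a Gaussian prior:
$$\hat\theta=(\beta I+G+F')^{-1}\big((\beta I+G)w_{\rm loc}+\hat b'\big).$$
This protocol protects only the honest client, which is all that Definitions 1 and 2 measure.

**Theorem 4 (Tightness).** *Under Assumptions 1 and 2, this protocol has excess risk at most $C(1-g)+o(1)$. For $\sigma\ge\sigma_0(\kappa,k,\gamma,\delta)$ and large $p$, its excess risk is at most $(1-g+\delta)\varepsilon_0$. Every attack that sees $(V,f,\mathcal D')$ has $\mathbb E\,\mathrm{Err}(\nu)\ge1-g-o(1)$.*

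Thus Theorem 3 is exact up to $\delta$. Taking $1-g=c\varepsilon$ shows that the rate in Theorem 1 is optimal.

**Using a Few More Rounds.** A one-shot client must prepare for $F$ to be applied to a vector that depends on data it has not seen. With interaction, it can wait for that vector.

**Theorem 5 (Interaction prevents reconstruction).** *Under Assumptions 1 and 2, fix $\varepsilon\in(0,1]$ and let $p$ be sufficiently large. There is a two-client protocol with $R\le C\log(2/\varepsilon)$ rounds and $O(D\log p)$ bits per round whose excess risk is at most $\varepsilon$. Every attack that sees the transcript, $f$ and $\mathcal D'$ has*
$$\mathbb E\,\mathrm{Err}(\nu)\ge1-\frac{CR\log p}{p}.$$
*The same bound holds with the two clients exchanged.*

This protocol is gradient descent at finite precision. The guarantee concerns average reconstruction, and it does not imply differential privacy.

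## 5 Conclusion

For kernel regression on the sphere with $\Theta(p^k)$ examples and $k\ge2$, near-centralized accuracy in one round exposes the honest inputs to an attacker who can play the other clients. Logarithmically many rounds avoid this, so the exposure comes from the communication pattern.

Our proofs use isotropic inputs, Gaussian targets and an integer exponent $k$. It remains open whether the attack can run in polynomial time. It is also open whether every gain over sending the local model forces reconstruction at all noise levels.

## References

- Ahlswede and Winter (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*.
- Alsulaimawi (2026). One-shot federated ridge regression: exact recovery via sufficient statistic aggregation. arXiv:2601.08216.
- Arjevani and Shamir (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
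- Atkinson and Han (2012). *Spherical Harmonics and Approximations on the Unit Sphere*. Springer.
- Attias, Dziugaite, Haghifam, Livni and Roy (2024). Information complexity of stochastic convex optimization. arXiv:2402.09327.
- Barak, Kelner and Steurer (2015). Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*.
- Barak, Raghavendra and Steurer (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.
- Beckner (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere. *PNAS*.
- Brandão and Harrow (2013). Quantum de Finetti theorems under local measurements with applications. *STOC*.
- Brown, Bun, Feldman, Smith and Talwar (2021). When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*.
- Dobriban and Sheng (2020). WONDER: weighted one-shot distributed ridge regression in high dimensions. *JMLR*.
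- Feige, Kilian and Naor (1994). A minimal model for secure computation. *STOC*.
- Feldman, Kornowski and Lyu (2025). Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.
- Ge and Ma (2015). Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. arXiv:1504.05287.
- Ghorbani, Mei, Misiakiewicz and Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.*
- Haim, Vardi, Yehudai, Shamir and Irani (2022). Reconstructing training data from trained neural networks. *NeurIPS*.
- Halevi, Lindell and Pinkas (2011). Secure computation on the web: computing without simultaneous interaction. *CRYPTO*.
- Hastings (2020). Classical and quantum algorithms for tensor principal component analysis. *Quantum*.
- Hopkins, Schramm and Shi (2019). A robust spectral algorithm for overcomplete tensor decomposition. *COLT*.
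- Jhunjhunwala, Wang and Joshi (2024). FedFisher: leveraging Fisher information for one-shot federated learning. *AISTATS*.
- Loo, Hasani, Lechner, Amini and Rus (2024). Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. *ICLR*.
- Ma, Shi and Steurer (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.
- Matena and Raffel (2022). Merging models with Fisher-weighted averaging. *NeurIPS*.
- Misiakiewicz (2022). Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425.
- Radić, Singhal and Sanyal (2026). Why forget-only unlearning needs memorization. arXiv:2610.10519.
- Singh and Jaggi (2020). Model fusion via optimal transport. *NeurIPS*.
- *Tensor Decomposition Beyond the Spectral Threshold* (2026). arXiv:2612.07768.
- Tikhomirov (2018). Sample covariance matrices of heavy-tailed distributions. *IMRN*; arXiv:1606.03557.
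- Wang, Lee and Lei (2023). Reconstructing training data from model gradient, provably. *AISTATS*.
- Wein, El Alaoui and Moore (2019). The Kikuchi hierarchy and tensor PCA. *FOCS*.
- Xu and Raginsky (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.
- Zhang et al. (2022). DENSE: data-free one-shot federated learning. *NeurIPS*.

## Appendix A: Additional Related Work

**Limits of One-Shot Learning.** Arjevani and Shamir (2015) show that one-round minimization of worst-case quadratics needs a number of bits quadratic in the dimension. Dobriban and Sheng (2020) compute the loss from weighted averaging, and Alsulaimawi (2026) studies exact merging of sufficient statistics. A lower bound on message length does not imply that any example can be recovered.

**Necessary Memorization.** The closest results in spirit are those of Brown et al. (2021), Attias et al. (2024) and Feldman et al. (2025). They exhibit tasks on which every accurate learner, including a centralized one, retains much information about its examples. Our task can be solved while revealing only $O(\log p)$ bits per $p$-dimensional input, and the restriction to one round creates the need for disclosure. Our conclusion is also an explicit reconstruction that works for all protocols. Radić et al. (2026) prove information bounds for models that must support later deletions.

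**Reconstruction Attacks.** Haim et al. (2022), Wang et al. (2023) and Loo et al. (2024) invert particular objects, namely trained weights or gradients. Wang et al. also use tensor decomposition. Rerunning a non-interactive protocol on new inputs is the residual-function attack of Halevi et al. (2011). We show what it reveals when the protocol guarantees only a test risk.

**Techniques.** Lemma 1 is a version of the reduction to one harmonic degree in Ghorbani et al. (2021) and Misiakiewicz (2022).

Lifting moments by semidefinite programming follows Barak et al. (2015) and Ge and Ma (2015), and the spectral constraint comes from Ma et al. (2016). Hopkins et al. (2019) decompose 4-tensors of rank up to $p^2$ under errors of small spectral norm. The preprint arXiv:2612.07768 reaches larger ranks for random tensors. We need Frobenius-norm errors and only the harmonic block, so we give a direct proof.

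Spectral bounds on high tensor powers appear in Wein et al. (2019) and Hastings (2020). Our rounding adapts the conditioning arguments of Barak et al. (2011) and Brandão and Harrow (2013).

## Appendix B: Proofs

### B.1 Additional Notation and Basic Results

We write $\mathcal I$ for mutual information, and "whp" for "with probability $1-o(1)$". Let
$$\chi=\mathbb 1\{\|F\|\le L\},\qquad \chi'=\mathbb 1\{\|F'\|\le L\},\qquad T=F-\tfrac nDI .$$
Let $\Pi_r$ be the projection onto $\mathcal H_r$. Put $\alpha_r=\|\Pi_rx^{\otimes r}\|^2$ and $Q_r(\langle x,u\rangle)=\langle\phi_r(x),\phi_r(u)\rangle$. We use the following standard facts; see Atkinson and Han (2012) for background on the first two.

**(F1)** The space $\mathcal H_r$ is irreducible under $O(p)$, so every invariant symmetric operator on it is a scalar. In particular, $\mathbb E\phi_r\phi_r^\top=I/D_r$. Also $\mathbb E\,Q_rQ_s=\mathbb 1\{r=s\}/D_r$. The dimension $D_r=\binom{p+r-2}{r}+\binom{p+r-3}{r-1}$ increases in $r$.

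**(F2)** For $p\ge4$, we have $\alpha_r=\prod_{i<r}\frac{p-2+i}{p-2+2i}\ge1-r^2/p$. Hence $\|\phi_r(x)-x^{\otimes r}\|^2\le2r^2/p$, the map $\phi$ is $C$-Lipschitz, and $|Q_k(t)-t^k|\le C/p$. Moreover $\kappa=\sum_r\mu_rQ_r$ with $\mu_r\ge0$, $\sum_r\mu_r=\kappa(1)$ and $\mu=\mu_k\ge a_k\alpha_k$.

**(F3)** A 1-Lipschitz function of a uniform $x$ is subgaussian with variance proxy $C/p$. For unit $u$, we have $\mathbb Ee^{p\langle u,x\rangle^2/4}\le\sqrt2$.

**(F4)** Hypercontractivity (Beckner, 1992) gives $\mathbb E\langle a,\phi(x)\rangle^8\le C\|a\|^8/D^4$.

Tikhomirov (2018, Corollary 2) considers $N\ge2D$ i.i.d. centered isotropic vectors $Z_i\in\mathbb R^D$ whose one-dimensional marginals have bounded eighth moments. With probability at least $1-1/D$,
$$\Big\|\tfrac1N\textstyle\sum_i Z_iZ_i^\top-I\Big\|\le C\big(\max_i\|Z_i\|^2/N+\sqrt{D/N}\big).$$
Apply this to $Z_i=\sqrt D\phi(x_i)$, adding samples if there are fewer than $2D$. This gives $L=L(k,\gamma)$ with $\mathbb E\chi,\mathbb E\chi'\ge1-1/D$.

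Let $\Psi$ stack $\Phi$ and $\Phi'$, and let $z$ stack the $N=n+n'$ centered labels. Then $w=\Psi^\top(\Psi\Psi^\top+\beta I)^{-1}z$. This linear map has norm at most $1/(2\sqrt\beta)$, so $\mathbb E\|w\|^4\le CD^2$. Given the inputs, $z$ is a centered Gaussian vector with covariance
$$K+\Xi\succeq\sigma^2I,\qquad K=\mu(\Psi\Psi^\top+\beta I).$$
Here $\Xi$ is the off-diagonal part of the covariance of $f_>$. By (F1),
$$\mathbb E\|\Xi\|_F^2\le N^2\kappa(1)^2/D_{k+1}=O(D/p).\tag{2}$$

**Claim 1 (Low degrees).** *The estimate $\hat f_<(x)=\frac1{n'}\sum_ay'_a\sum_{r<k}D_rQ_r(\langle x'_a,x\rangle)$ has mean squared error $O(1/p)$ at a fresh input and at each training input. The same holds for the estimate built from $\mathcal D$.*

**Proof.** Given $f$, the estimate is unbiased at an independent input. Its average variance is at most $(\kappa(1)+\sigma^2)\sum_{r<k}D_r/n'=O(1/p)$. At $x'_a$, separate the $a$-th term, which is $y'_a\cdot O(1/p)$, and apply this bound to the others. ∎

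Estimated centering therefore changes $z$ by $O(D/p)$ in expected squared norm.

**Claim 2.** *(i) If $\chi'=1$, then $(A+F')^{-1}F'(A+F')^{-1}\succeq cA^{-1}F'A^{-1}$. (ii) $\mathbb E[\chi'F']=(1-o(1))\frac{n'}DI$. (iii) Whp $\|T\|_F^2=n+O(n^{2/3})$.*

**Proof.** For (i), use $(A+F')^{-1}\Phi'^\top=A^{-1}\Phi'^\top(I+\Phi'A^{-1}\Phi'^\top)^{-1}$ and $\|\Phi'A^{-1}\Phi'^\top\|\le L/\beta$.

For (ii), the matrix is invariant and has trace $n'\,\mathbb E\chi'$.

For (iii), write $\|T\|_F^2=\sum_{j,l}(Q_k(\langle x_j,x_l\rangle)^2-1/D)$. The terms with $j<l$ are centered and uncorrelated, with variance at most $1/D$. Apply Chebyshev's inequality. ∎

### B.2 Key Lemmas

**Lemma 1 (Excess risk controls the distance to $w$).** *Let $\hat f$ be computed from the data and independent coins, with $\mathbb E\hat f(x)^2=O(1)$. Its excess risk is at least $\mathbb E\|\hat\theta-w\|^2/D-o(1)$. Equality holds up to $o(1)$ if $\hat f=\hat f_<+\langle\hat\theta,\phi\rangle$.*

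**Proof.** Let $w^+=\mathbb E[\theta\mid\mathcal D,\mathcal D',f_<]=\mu\Psi^\top(K+\Xi)^{-1}z$. Then $w-w^+=\mu\Psi^\top K^{-1}\Xi(K+\Xi)^{-1}z$. By (2),
$$\mathbb E\|w-w^+\|^2\le\mathbb E\|\Xi\|_F^2/(4\beta\sigma^2)=o(D).$$

The risk is the sum of the errors in degrees below, equal to and above $k$. The middle error equals $(\mathbb E\|\hat\theta-w^+\|^2+\mathbb E\|w^+-\theta\|^2)/D$.

The label covariance is at least $\sigma^2I$. So the posterior mean of $f_>(x)$ has second moment at most $N\kappa(1)^2/(\sigma^2D_{k+1})=o(1)$, and the last error is at least $\tau-o(1)$.

With $R_0=\tau+\mathbb E\|w^+-\theta\|^2/D$, we obtain
$$\mathrm{Risk}(\hat f)\ge R_0+\mathbb E\|\hat\theta-w^+\|^2/D-o(1).$$
By Claim 1, this is an equality up to $o(1)$ for predictors of the stated form. Taking $\hat\theta$ to be $w$ with estimated centering shows that $\mathrm{Risk}(f^*)=R_0+o(1)$. Finally, Cauchy–Schwarz lets us replace $w^+$ by $w$. ∎

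For a state $\rho$ on $\mathcal H_\ell$, define $Z_r(\rho)=\sum_{j\le n}\langle x_j^{\otimes r},\rho_rx_j^{\otimes r}\rangle$. The next lemma converts correlation at order $k$ into correlation at order $m+1$.

**Lemma 2 (Lifting inequality).** *Whp, every state $\rho$ on $\mathcal H_\ell$ satisfies*
$$Z_k(\rho)-\frac{\alpha_kn}{D}\le1-\frac{1-Z_{m+1}(\rho)}m+o(1).$$

**Proof.** *Step 1: reduction to an eigenvalue bound.* Let $\mathcal N_x$ be the sum of the $\ell$ commuting projections that apply $xx^\top$ to one tensor factor. Its eigenvalues lie in $\{0,\dots,\ell\}$. Put $q_r(s)=\binom sr/\binom\ell r$. Since $\rho$ is invariant under permutations of the factors,
$$\langle x^{\otimes r},\rho_rx^{\otimes r}\rangle=\operatorname{tr}[\rho\, q_r(\mathcal N_x)].$$
Let $h=q_k-q_{m+1}/m$, and let $W_j$ be the compression of $h(\mathcal N_{x_j})$ to $\mathcal H_\ell$. We must show that whp
$$\lambda_{\max}\Big(\sum_jW_j\Big)\le\frac{\alpha_kn}D+1-\frac1m+o(1).$$

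The number $q_r(s)$ is the probability that $r$ draws without replacement from $\ell$ items all land in a marked set of size $s$. A union bound gives $q_1-q_{m+1}\le m(q_1-q_2)\le m(q_1-q_k)$, where we used $k\ge2$. Therefore
$$0\le h(s)\le\min\{(s/\ell)^k,\ (1-1/m)s/\ell\},\qquad h(s)=0\ \text{ for }s<k.\tag{3}$$

*Step 2: reduction to a scalar variable.* Define $S$ by $\Pr(S=s)=\operatorname{tr}[\Pi_\ell\mathbb 1\{\mathcal N_x=s\}]/D_\ell$, which does not depend on $x$. The symmetric tensors with $\mathcal N_x=s$ form a space of dimension $\binom{p-2+\ell-s}{\ell-s}$, while $D_\ell\ge\binom{p-2+\ell}{\ell}$. Hence
$$\Pr(S=s)\le(\ell/p)^s.\tag{4}$$
By (F1), the order-$k$ marginal of $\Pi_\ell/D_\ell$ is $\Pi_k/D$. So $\mathbb Eh(S)\le\mathbb Eq_k(S)=\alpha_k/D$.

For $\lambda>0$, the operator $\mathbb Ee^{\lambda W_j}$ is invariant, so it equals the scalar $\operatorname{tr}e^{\lambda W_j}/D_\ell$. Jensen's inequality in an eigenbasis of $W_j$ bounds this scalar by $\mathbb Ee^{\lambda h(S)}$. Write $\psi(t)=e^t-1-t$. Iterating the Golden–Thompson inequality, as in Ahlswede and Winter (2002), gives
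$$\mathbb E\operatorname{tr}e^{\lambda\sum_jW_j}\le p^\ell\exp\big(\lambda\alpha_kn/D+n\,\mathbb E\psi(\lambda h(S))\big).$$

*Step 3: choice of $\lambda$.* Fix $\eta\in(0,1/2)$ and take
$$\lambda=\frac{(1-\eta)\,\ell\log p}{1-1/m}=\Theta(\log^3p).$$
We bound $n\,\mathbb E\psi(\lambda h(S))$ using (3) and (4).

- For $k\le s\le4k/\eta$, we have $\lambda h(s)=O(\ell^{1-k}\log p)=o(1)$ and $n\Pr(S=s)=O(\ell^k)$. These terms contribute $O(\ell^{2-k}\log^2p)=o(\lambda)$.
- For $s>4k/\eta$, we have $e^{\lambda h(s)}\le p^{(1-\eta)s}$. These terms contribute at most $n\sum_{s>4k/\eta}(\ell p^{-\eta})^s=o(1)$.

By Markov's inequality, whp $\lambda_{\max}(\sum_jW_j)\le\alpha_kn/D+(1-1/m)/(1-\eta)+\eta$. Since $\eta$ is arbitrary, the lemma follows. ∎

**Lemma 3 (Rounding).** *Suppose that $\|\sum_j\phi_m(x_j)\phi_m(x_j)^\top\|\le1+\zeta$. Suppose also that the entrywise absolute values $|x_j|$ are pairwise at distance at least $1/2$. Let $\rho$ satisfy $\|\rho_m\|\le(1+\zeta)/n$ and $Z_{m+1}(\rho)\ge(1+\zeta)(1-\delta)$. Then Step 3 gives $\mathrm{Err}(\nu)\le C\delta+o(1)$.*

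**Proof.** Let $M_j=\alpha_m\phi_m(x_j)\phi_m(x_j)^\top/(1+\zeta)$ for $j\ge1$, and let $M_0=I-\sum_{j\ge1}M_j\succeq0$. Put $x_0=0$. Define a joint law for $i\in[p]^{\ell-m}$ and $J\in\{0,\dots,n\}$ by
$$\Pr(i,J=j)=\operatorname{tr}[\rho\,(e_ie_i^\top\otimes M_j)].$$
Take $s$ uniform and independent. The prefix $i_{<s}$ has the law used in Step 3, and $\Pr(J=j)\le1/n$ for $j\ge1$.

Let $\omega'$ be the trace-one state of factor $s$ given $(s,i_{<s},J)$. That is, $a^\top\omega'a$ is proportional to
$$\operatorname{tr}[\rho\,(e_{i_{<s}}e_{i_{<s}}^\top\otimes aa^\top\otimes I\otimes M_J)].$$
Then $\omega=\mathbb E[\omega'\mid s,i_{<s}]$. The last $m$ factors of $\rho$ are supported on $\mathcal H_m$, so
$$\mathbb E\,x_J^\top\omega'x_J=Z_{m+1}(\rho)/(1+\zeta)\ge1-\delta.$$

We next show that the prefix nearly determines $J$. Let $d$ and $d'$ be the entrywise square roots of the diagonals of $\omega$ and $\omega'$. These diagonals are the conditional laws of $i_s$ without and with $J$. The squared Hellinger distance $\|d-d'\|^2$ is at most their KL divergence. By the chain rule,
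$$\mathbb E\|d-d'\|^2\le\frac1{\ell-m}\sum_s\mathcal I(J;i_s\mid i_{<s})\le\frac{\log(n+1)}{\ell-m}=o(1).$$
Positive semidefiniteness gives $x^\top\omega'x\le\langle|x|,d'\rangle^2$. Hence $\||x_J|-d'\|^2\le2(1-x_J^\top\omega'x_J)$, and so $\mathbb E\||x_J|-d\|^2\le4\delta+o(1)$.

Let $\hat J$ index the vector $|x_j|$, $0\le j\le n$, nearest to $d$. Separation and Markov's inequality give $\Pr(\hat J\ne J)\le64\delta+o(1)$. Since $\hat J$ is a function of $(s,i_{<s})$,
$$\mathbb E\,x_{\hat J}^\top\omega x_{\hat J}=\mathbb E\,x_{\hat J}^\top\omega'x_{\hat J}\ge1-65\delta-o(1).$$

The second eigenvalue of $\omega$ is at most $1/2$. So $1-\langle u,x\rangle^2\le2(1-x^\top\omega x)$ for unit $x$ and for $x=0$. This yields $\mathbb E[1-\langle u,x_J\rangle^2]\le C\delta+o(1)$.

Finally, reassign the event $J=0$ to make $J$ uniform on $\{1,\dots,n\}$. This is possible because $\Pr(J=j)\le 1/n$, and it does not increase the cost. ∎

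**Lemma 4 (Only nearby inputs contribute).** *Let $\eta=1/\log p$. For unit $u$, write $t_j=\langle x_j,u\rangle$ and $\Lambda=\{j:|t_j|\ge\eta\}$. Whp, for all $u$,*
$$\sum_{j\in\Lambda}t_j^2\le1+o(1),\qquad\phi(u)^\top T\phi(u)\le\sum_{j\in\Lambda}t_j^4+o(1).$$

**Proof.** Whp $|\langle x_j,x_l\rangle|\le p^{-1/3}$ for all $j\ne l$. Any $\lceil2/\eta^2\rceil$ inputs then have a Gram matrix of norm $1+o(1)$. This forces $|\Lambda|<\lceil2/\eta^2\rceil$ and proves the first bound.

We have $\phi(u)^\top T\phi(u)=\sum_jQ_k(t_j)^2-n/D$. By (F2), the terms in $\Lambda$ sum to at most $\sum_\Lambda t_j^4+o(1)$.

For the other terms, fix $u$. Let $Y_j=Q_k(t_j)^2\mathbb 1\{|t_j|\le2\eta\}$ and $\lambda=p\log^{3/2}p$. By (F2), $2\lambda Y_j\le pt_j^2/4+1$ for large $p$. Then (F3) and (F4) give
$$\mathbb E\psi(\lambda Y_j)\le\lambda^2(\mathbb EY_j^4)^{1/2}(\mathbb Ee^{2\lambda Y_j})^{1/2}\le C\lambda^2/D^2 .$$
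Since $\mathbb EY_j\le1/D$ and $\lambda/D=o(\eta^{1/4})$, Chernoff's bound gives
$$\Pr\Big(\sum_jY_j>\frac nD+\eta^{1/4}\Big)\le\exp\big(-\tfrac12p\log^{5/4}p\big).$$

Take a union bound over an $n^{-2}$-net of the sphere, which has size $e^{O(p\log p)}$. Moving any $u$ to the net changes each $Q_k(t_j)^2$ by $O(n^{-2})$. It also keeps $|t_j|\le2\eta$ for $j\notin\Lambda$. The second bound follows. ∎

**Lemma 5 (Few bits prevent reconstruction).** *Fix $\mathcal W\subseteq[n]$, and suppose that the attacker's view $\mathcal V$ satisfies $\mathcal I(X_{\mathcal W};\mathcal V)\le B$. Then*
$$\mathbb E\,\mathrm{Err}(\nu)\ge\frac{|\mathcal W|}n-\frac4p\Big(\log(3n)+\frac Bn\Big).$$

**Proof.** Include the attacker's coins in $\mathcal V$. Given $(X,\mathcal V)$, draw $(u,J)$ from an optimal coupling. Then $u$ is independent of $X$ given $\mathcal V$, and $J$ is uniform and independent of $(X,\mathcal V)$.

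Let $\pi_j$ be the density of $x_j$ given $\mathcal V$, relative to the uniform measure. Set
$$Y=\mathbb 1\{J\in\mathcal W\}\big(\tfrac p4\langle u,x_J\rangle^2-\log\pi_J(x_J)\big).$$
By (F3),
$$\mathbb Ee^Y\le1+\sum_{j\in\mathcal W}\mathbb E\big[e^{p\langle u,x_j\rangle^2/4}/\pi_j(x_j)\big]\le3n .$$
Jensen's inequality and the independence of the inputs give
$$\tfrac p4\,\mathbb E[\langle u,x_J\rangle^2;J\in\mathcal W]\le\log(3n)+\tfrac1n\sum_{j\in\mathcal W}\mathcal I(x_j;\mathcal V)\le\log(3n)+B/n .$$
The claim follows. ∎

### B.3 Proof of Proposition 1

Each rerun, jointly with $(V,\mathcal D,f)$, has the law of a real execution. Lemma 1 therefore gives $\mathbb E\|\hat\theta_t-w_t\|^2\le C\varepsilon D$, where $w_t$ is $w$ for the $t$-th dataset. The coefficient $\hat\theta_t=D\,\mathbb E_x[\hat f_t(x)\phi(x)]$ can be estimated from $pD$ evaluations with expected squared error $O(D/p)$, which does not affect this bound.

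The error in (1) is
$$e_t:=F\hat\theta_t-b-v_t=(A+F'_t)(\hat\theta_t-w_t)+b'_t-\hat b'_t .$$
With Claim 1, this gives
$$\mathbb E\,\chi\chi'_t\|e_t\|^2\le C\varepsilon D.\tag{5}$$

Suppose that $\chi=1$, so that $F$ is feasible in Step 1. Put $\Delta=G-F$. Optimality and the triangle inequality give, summing over kept pairs,
$$\sum\|\Delta(\hat\theta_t-\hat\theta_{t'})\|^2\le4\sum\|e_t-e_{t'}\|^2 .$$
Since $\|\Delta\|\le2L$, we may replace $\hat\theta$ by $w$ on the left. We obtain
$$\mathbb E\,\chi\operatorname{tr}(\Delta^2\hat\Sigma)\le C\varepsilon D,\qquad\hat\Sigma=\frac1{pD}\sum_{(t,t')}\chi'_t\chi'_{t'}(w_t-w_{t'})(w_t-w_{t'})^\top .$$

Given $(\mathcal D,f)$, the matrix $\hat\Sigma$ is an average of $pD$ i.i.d. terms. Call their mean $\Sigma$. The noise of run $t$ enters $w_t$ as $\sigma(A+F'_t)^{-1}\Phi_t'^\top\xi'_t$. So Claim 2(i) and (ii) give $\Sigma\succeq cA^{-2}$, and hence $\Sigma\succeq cI$ when $\chi=1$.

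The bound $\mathbb E\|w\|^4\le CD^2$ gives $\mathbb E\|\hat\Sigma-\Sigma\|_F\le C\sqrt{D/p}$. On $\chi=1$,
$$c\|\Delta\|_F^2\le\operatorname{tr}(\Delta^2\hat\Sigma)+4L^2\sqrt D\,\|\hat\Sigma-\Sigma\|_F .$$
Taking expectations completes the proof. ∎

### B.4 Proofs of Proposition 2 and Theorem 1

**Feasibility.** Let $\rho^*=\frac1n\sum_j\phi_\ell(x_j)\phi_\ell(x_j)^\top$ and $T^*=T_{\rho^*}$. Let $\omega_{r,j}$ be the order-$r$ marginal of $\phi_\ell(x_j)\phi_\ell(x_j)^\top$. By (F1), $\mathbb E\omega_{r,j}=I/D_r$.

The matrices $\omega_{k,j}-\phi(x_j)\phi(x_j)^\top$ are independent and centered, and they sum to $T^*-T$. Each has Frobenius norm $O(\ell/\sqrt p)$, by (F2) and because partial traces contract the trace norm. Hence whp $\|T^*-T\|_F\le\sqrt n\,p^{-1/3}$. With Claim 2(iii), this gives $\big|\|T^*\|_F^2-n\big|\le\zeta n$.

The norm of $n\rho^*_m=\sum_j\omega_{m,j}$ equals that of the block matrix $[\omega_{m,j}^{1/2}\omega_{m,l}^{1/2}]_{j,l}$. Its diagonal blocks have norm at most one. Its off-diagonal part has expected squared Frobenius norm at most $n^2/D_m=O(1/p)$. So whp $\|\rho_m^*\|\le(1+\zeta)/n$, and $\rho^*$ is feasible.

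**Hypotheses of Lemma 3.** The same block argument gives $\|\sum_j\phi_m(x_j)\phi_m(x_j)^\top\|\le1+\zeta$ whp. The function $x\mapsto\langle|x|,|x_l|\rangle$ is 1-Lipschitz, with mean at most $\sqrt{2/\pi}+o(1)$. By (F3), whp $\langle|x_j|,|x_l|\rangle\le7/8$ for all $j\neq l$. This gives the required separation.

All events so far, and that of Lemma 2, depend only on $X$. Assume that they hold.

**The optimizer.** Fix any $G$. Put $\hat T=G-\frac nDI$ and $e=\|\hat T-T^*\|_F$, so that $e\le\|G-F\|_F+o(\sqrt n)$.

The optimizer $\rho$ satisfies $\langle\hat T,T_\rho-T^*\rangle\ge0$ and $\|T_\rho\|_F^2\le\|T^*\|_F^2+o(n)$. Hence $\|T_\rho-\hat T\|_F^2\le e^2+o(n)$, and
$$\langle T^*,T_\rho-T^*\rangle\ge-e\,\|T_\rho-T^*\|_F\ge-3e^2-o(n).$$
Since $\operatorname{tr}T=0$, it follows that
$$\frac{Z_k(\rho)}{\alpha_k}-\frac nD=\frac{\langle T,T_\rho\rangle}n\ge1-\frac{3e^2}n-o(1).$$
Lemma 2 now gives $Z_{m+1}(\rho)\ge1-3me^2/n-o(1)$. Lemma 3 then proves Proposition 2.

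Theorem 1 follows from Propositions 1 and 2, because $\mathrm{Err}\le1$ and the exceptional events have probability $o(1)$. ∎

### B.5 Proof of Theorem 2

Write $\Omega=(\mathcal D,f)$. The attacker draws an independent sample $\Omega^\circ$ from the law of $\Omega$ given $(V,\mathcal D')$. It then runs Steps 2 and 3 with $G=F^\circ$. Put $\Delta=\chi\chi^\circ(F-F^\circ)$. By Proposition 2, it suffices to prove
$$\mathbb E\|\Delta\|_F^2\le CD/\log(1+1/\varepsilon)+o(D).\tag{6}$$

**The two datasets satisfy the same equation.** The triples $(\Omega,V,\mathcal D')$ and $(\Omega^\circ,V,\mathcal D')$ have the same law. So (5) holds for both, with the same $\hat\theta$ and $v$. Subtracting, and replacing $\hat\theta$ by $w$, gives
$$\mathbb E\,\chi'\|\Delta w-\chi\chi^\circ(b-b^\circ)\|^2\le C\varepsilon D .$$
Let $\xi'$ be the noise vector of $\mathcal D'$. This inequality has the form
$$\mathbb E\|M\xi'+a\|^2\le C\varepsilon D,\qquad M=\sigma\chi'\Delta(A+F')^{-1}\Phi'^\top,\tag{7}$$
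where $M$ and $a$ are functions of $(\Omega,\Omega^\circ,X')$, and $\|M\|\le C$.

**The dependence on $\mathcal D'$ is limited.** The pair $(X',\xi')$ is independent of $(\Omega,V)$. Also, $\Omega^\circ$ is independent of $\Omega$ given $(V,\mathcal D')$. Hence
$$\mathcal I(X',\xi';\Omega,\Omega^\circ)\le\mathcal I(\mathcal D';\Omega^\circ\mid\Omega,V)\le\mathcal I(\mathcal D';\Omega^\circ\mid V)=\mathcal I(\mathcal D';\Omega\mid V)\le\mathcal I(\mathcal D';f).$$
The last term is at most $\frac{n'}2\log(1+\kappa(1)/\sigma^2)\le CD$.

We use this bound twice, through the Donsker–Varadhan inequality $\mathbb E_PY\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Y$, as in Xu and Raginsky (2017).

**Decoupling the noise.** For fixed $M,a$ and a standard Gaussian vector $\xi$,
$$\mathbb Ee^{-\|M\xi+a\|^2/(2\varepsilon)}\le\det(I+M^\top M/\varepsilon)^{-1/2}.$$
Apply Donsker–Varadhan to the law of $\xi'$ given $(\Omega,\Omega^\circ,X')$. With (7),
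$$\mathbb E\log\det(I+M^\top M/\varepsilon)\le\mathbb E\|M\xi'+a\|^2/\varepsilon+CD\le CD .$$
Since $\|M\|\le C$, concavity of the logarithm gives $\mathbb E\|M\|_F^2\le CD/\log(1+1/\varepsilon)$.

**Decoupling the inputs.** Let $B=\Delta A^{-1}$. It is a function of $(\Omega,\Omega^\circ)$, with $\|B\|\le C$ and $\|B\|_F\ge c\|\Delta\|_F$. By Claim 2(i),
$$\|M\|_F^2\ge c\chi'\sum_{l\le n'}\|B\phi(x'_l)\|^2 .$$
The sum is at most $Cn'$, so dropping $\chi'$ changes its expectation by $O(1)$.

For fixed $B$ and independent inputs, the sum has mean $n'\|B\|_F^2/D$. By (F2) and (F3), it is subgaussian with variance proxy $Cn'/p$. By Donsker–Varadhan and the information bound, its true expectation differs from $n'\,\mathbb E\|B\|_F^2/D$ by $O(D/\sqrt p)$. This proves (6). ∎

### B.6 Proof of Theorem 3

Here and in B.7, constants in $O(\cdot)$ terms that involve $\beta$ do not depend on $\sigma$, once $\sigma$ is large. Note that $\beta\ge\sigma^2/\kappa(1)$.

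The attacker draws an independent sample $\mathcal D^\circ$ from the law of $\mathcal D$ given $(V,f)$. It outputs the empirical measure $\nu$ of the inputs $x_l^\circ$.

Given $(V,f,\mathcal D')$, the vectors $w$ and $w^\circ$ are i.i.d. and $\hat\theta$ is fixed. By Lemma 1,
$$\mathbb E\|w-w^\circ\|^2\le2\,\mathbb E\|\hat\theta-w\|^2\le2(1-g)\varepsilon_0D+o(D).$$

The pair $(X',\xi')$ is independent of $(\mathcal D,\mathcal D^\circ,f)$. When $\chi\chi^\circ\chi'=1$, the resolvent identity gives, in operator norm,
$$(A+F')^{-1}-(A^\circ+F')^{-1}=\beta^{-2}(F^\circ-F)+O(\beta^{-3}).$$
Keep only the variance due to $\xi'$, and use Claim 2(ii). This gives
$$\mathbb E\|w-w^\circ\|^2\ge\frac{\sigma^2}{\beta^4}\Big(\frac{n'}D\,\mathbb E\,\chi\chi^\circ\|F-F^\circ\|_F^2-O(D/\beta)\Big)-o(D).$$
Comparing the two bounds, we find
$$\mathbb E\,\chi\chi^\circ\|T-T^\circ\|_F^2/(2n)\le1-g+O(1/\beta)+o(1).\tag{8}$$

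Whp, Claim 2(iii) and Lemma 4 hold for both $X$ and $X^\circ$. Write $t_{jl}=\langle x_j,x_l^\circ\rangle$ and $\eta=1/\log p$. On this event,
$$1-\frac{\|T-T^\circ\|_F^2}{2n}=\frac1n\sum_l\phi(x_l^\circ)^\top T\phi(x^\circ_l)+o(1)\le\frac1n\sum_{|t_{jl}|\ge\eta}t_{jl}^4+o(1).$$

By Lemma 4, the weights $t_{jl}^2\mathbb 1\{|t_{jl}|\ge\eta\}/n$ have row and column sums at most $(1+o(1))/n$. After scaling by $1-o(1)$, they extend to a coupling of the two empirical measures. So the right side is at most $1-\mathrm{Err}(\nu)+o(1)$.

Together with (8), this gives $\mathbb E\,\mathrm{Err}(\nu)\le1-g+O(1/\beta)+o(1)$. ∎

### B.7 Proofs of Theorems 4 and 5

**Precision and rare events.** In both protocols, transmitted coefficients are clipped at $p^C$ and rounded to multiples of $p^{-C}$, for a large constant $C$. The server projects $\hat\theta$ onto the ball of radius $p^{1/4}\sqrt D$ and outputs $\hat f_<+\langle\hat\theta,\phi\rangle$.

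With probability $1-O(1/D)$, we have $\chi\chi'=1$ and all labels are at most $p$ in absolute value. On this event no clipping occurs, and rounding changes the output by $o(1)$. By Claim 1, estimated centering costs $o(D)$ in expected squared norm.

Because of the projection and the bound $\mathbb E\|w\|^4\le CD^2$, the complementary event contributes $o(D)$ to $\mathbb E\|\hat\theta-w\|^2$. So does the event that $w$ lies outside the ball. By Lemma 1, it remains to bound $\mathbb E\,\chi\chi'\|\hat\theta-w\|^2/D$ with exact arithmetic and exact centering.

**Proof of Theorem 4.** Write
$$b'-F'w_{\rm loc}=Uz,\qquad U=[\,-F'A^{-1}\Phi^\top,\ \Phi'^\top\,].$$
Then $w=w_{\rm loc}+(A+F')^{-1}Uz$ and $\hat\theta=w_{\rm loc}+(\beta I+G+F')^{-1}Uz$. Therefore
$$\hat\theta-w=\Gamma Uz,\qquad\Gamma=(\beta I+G+F')^{-1}(F-G)(A+F')^{-1}.$$
Given the inputs, the expected squared norm is $\operatorname{tr}[\Gamma U(K+\Xi)U^\top\Gamma^\top]$.

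When $\chi\chi'=1$, the matrices $\Gamma$, $U$ and $K$ have bounded norm. By (2), the term with $\Xi$ contributes $o(D)$. The term with $K$ is at most $C\|F-G\|_F^2$. Independence gives $\mathbb E\|F-G\|_F^2\le n-\lfloor gn\rfloor$, which proves the first risk bound.

For large $\sigma$, we have in operator norm
$$\Gamma=\beta^{-2}(F-G)+O(\beta^{-3}),\qquad UKU^\top=\sigma^2\big(F'+O(1/\beta)\big).$$
Since $F'$ is independent of $F-G$ and has mean $\frac{n'}DI$, the excess risk is at most $(1-g+O(1/\beta))\varepsilon_0+o(1)$.

The withheld inputs are independent of the published inputs, $f$ and $\mathcal D'$. The rest of the view is $w_{\rm loc}$, which has $O(D\log p)$ bits. Lemma 5, applied to the withheld indices, gives the bound on $\mathrm{Err}$. ∎

**Proof of Theorem 5.** The second client first sends the coefficients of $\hat f_<$. Starting from $\theta_0=0$, the server then iterates
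$$\theta_{t+1}=\theta_t-\frac{\beta\theta_t+(F\theta_t-\hat b)+(F'\theta_t-\hat b')}{\beta+2L},$$
where each client supplies its own bracketed term.

When $\chi\chi'=1$, this map contracts toward $w$ by a factor of at most $2L/(\beta+2L)$. Since $\mathbb E\|w\|^2\le CD$, the excess risk is at most $\varepsilon$ after $R\le C\log(2/\varepsilon)$ rounds.

The transcript has $O(RD\log p)$ bits, and $X$ is independent of $(f,\mathcal D')$. Lemma 5 with $\mathcal W=[n]$ gives the bound on $\mathrm{Err}$. The same argument applies to $X'$. ∎
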